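# A Short Proof of Bootstrap Consistency for Controlled Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Su, Banerjee and Klabjan that the model-based bootstrap is distributionally consistent for the transition kernel of a finite controlled Markov chain (CMC) observed along one trajectory. The key step studies the ratio of bootstrap visits to observed visits at each state. Two telescoping sums, one along each trajectory, force this ratio to one. No stationary distribution, minorization, or mixing estimate for the bootstrap chain is needed. The return-time and self-loop hypotheses drop out, and the proof extends to a fixed number of long episodes. We also correct an index range in the original mixing assumption.

## 1 Introduction

The bootstrap of Efron (1979) estimates the law of a statistic by simulating from a model fitted to the data. In offline reinforcement learning, the logged actions may depend on time and on the whole history, while the simulated actions come from a stationary policy. Su et al. (2026, Theorem 1) show that this mismatch is asymptotically harmless when estimating transition probabilities from one long trajectory. Their proof passes through the ergodic theory of the fitted chain. We show that a direct comparison of counts suffices.

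Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces. For a process $\{(X_i,A_i)\}_{i\ge0}$, write $H_i^j:=\{(X_k,A_k)\}_{k=i}^j$ and $\mathcal F_i:=\sigma(H_0^i)$, with $\mathcal F_{-1}$ trivial. The process is a CMC with kernel $M$ if
$$\mathbb P(X_{i+1}=t\mid\mathcal F_i)=M^{(A_i)}_{X_i,t}.$$
The dataset is $\mathcal D_n=\{(X_i,A_i,X_{i+1})\}_{i=0}^{n-1}$. Let $N^{(a)}_{s,t}$ count the occurrences of $(s,a,t)$ in $\mathcal D_n$, and put
$$N_s^{(a)}:=\sum_tN^{(a)}_{s,t},\qquad N_s:=\sum_aN_s^{(a)},\qquad \hat M^{(a)}_{s,t}:=\frac{N^{(a)}_{s,t}}{N^{(a)}_s},\qquad \hat\pi_b(a\mid s):=\frac{N^{(a)}_s}{N_s}.$$
A row with zero denominator may be set to any probability vector. The operator $\mathrm{vec}$ lists entries in the lexicographic order of $(s,a,t)$.

**Model-based Bootstrap:** Given $\mathcal D_n$, simulate $n$ transitions of a CMC $\{(X_i^\ast,A_i^\ast)\}$ with kernel $\hat M$ and policy $\hat\pi_b$. The initial pair may have any law, possibly depending on the data. A star marks a count or estimator computed from the simulated trajectory, and $\mathbb P^\ast$ and $\mathbb E^\ast$ denote probability and expectation given the data.

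The paper makes two contributions.

- **An elementary proof.** One algebraic identity gives the bootstrap law of large numbers (LLN), and a product with mean one then gives the central limit theorem (CLT). The outside tools are the Azuma–Hoeffding and Chebyshev inequalities, the Borel–Cantelli lemma, Lévy's continuity theorem and Slutsky's theorem. (See Appendices A and B.)
- **Fewer hypotheses.** It suffices that the observed state–action frequencies converge almost surely to positive constants. Periodic chains are allowed, as are several long episodes. (See Section 3.2.)

Section 2 discusses earlier work, Section 3 states the results, and Section 4 records their limits. The appendices contain the complete proofs.

## 2 Related Work

For uncontrolled chains, asymptotic normality of transition estimates is classical (Billingsley, 1961). Kulperger and Prakasa Rao (1989) bootstrap finite chains. Athreya and Fuh (1992) treat countable chains through a weak law and a CLT for double arrays of Markov chains. Bouzebda and Trevezas (2026) study fits on complete cycles without assuming aperiodicity, and use the balance of arrivals and departures to identify the fitted invariant law.

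The closest work is Su et al. (2026), to whom the theorem is due. We keep their plan of an LLN followed by a martingale argument. Their LLN takes five lemmas. They construct a reference chain, prove that it is irreducible and aperiodic, transfer a Doeblin minorization to the fitted chain, and deduce geometric ergodicity. They then apply mixing and concentration lemmas of Banerjee et al. (2025) and a perturbation theorem of Meyer (1980). The limit theorems for the observed chain come from Su et al. (2025), and the martingale CLT from Hall and Heyde (1980). None of these results is invoked here.

Several ideas below are borrowed. Lemma 1 uses the martingale method of Kontorovich and Ramanan (2008), in the easy case of an additive function. That the transition counts of a path balance up to its endpoints goes back at least to Whittle (1955), and martingale proofs of Markov chain LLNs go back at least to Breiman (1960). The sum of squares in Lemma 2 adapts the standard Dirichlet-form proof that harmonic functions are constant. The product in Appendix B is the device of McLeish (1974). The step we have not seen elsewhere is to apply the Dirichlet form of the *observed counts* to the *random ratio* of bootstrap to observed visits.

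**Open problems.** Two questions guide this paper. **(i)** Can the theorem be proved without the ergodic theory of the fitted chain? **(ii)** Does consistency hold for a fixed number of growing episodes, a case that Su et al. (2026, Section 5) leave open? We answer the first affirmatively, and the second for independent episodes.

## 3 Main Theoretical Results

### 3.1 Assumptions

We retain Assumptions 2 and 3 of Su et al. (2026). We omit their sublinear bound on expected return times and their condition that some $M^{(a_0)}_{s_0,s_0}$ be positive.

**Definition 1 (Weak Mixing Coefficient).** For $0\le i<j\le n$, let $\bar\eta_{i,j}$ be the maximum of
$$\bigl|\mathbb P(H_j^n\in\mathcal T\mid H_0^i=h)-\mathbb P(H_j^n\in\mathcal T\mid H_0^i=h')\bigr|$$
over all sets $\mathcal T$ and all histories $h,h'$ of positive probability that agree before time $i$.

**Assumption 1 (Weak Mixing).** For some finite $C_\Delta$, we have $1+\sum_{j=i+1}^n\bar\eta_{i,j}\le C_\Delta$ for all $n$ and all $0\le i\le n$.

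**Assumption 2 (Positive Ergodic Occupation Measure).** For every $(s,a)$, the limit $p_s^{(a)}:=\lim_n\mathbb E[N_s^{(a)}]/n$ exists and is positive.

These assumptions serve only to prove that
$$N_s^{(a)}/n\xrightarrow{\mathrm{a.s.}}p_s^{(a)}>0\qquad\text{for all }(s,a).\tag{3.1}$$
The original proof also starts from (3.1), which it quotes from Su et al. (2025).

**Remark (The index $i=0$).** Su et al. print the range $1\le i\le n$ in Assumption 1. This is the range in Kontorovich and Ramanan (2008), whose processes start at time $1$. The two ranges are equivalent when $(X_0,A_0)$ is deterministic. For a random initial pair, the theorem is false with the printed range, as the following example shows.

Let the states be i.i.d. uniform on $\{1,2\}$. Independently, let $A_0$ be uniform on $\{1,2\}$. Given $A_0$, let the later actions be i.i.d. on $\{1,2\}$ and equal to $A_0$ with probability $3/4$. Then $\bar\eta_{i,j}=0$ for $i\ge1$, conditional expected return times are at most $8$, self-loops exist, and $p_s^{(a)}=1/4$. Formula (3.2) below would give variance $1$ for each coordinate. Given $A_0$, however, the frequencies tend to $3/8$ and $1/8$. Theorem 1, applied under this conditional law, gives limiting bootstrap variances $2/3$ and $2$.

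### 3.2 Bootstrap Distributional Consistency

**Theorem 1 (Single Chain Bootstrap Distributional Consistency).** *Suppose Assumptions 1 and 2 hold or, more generally, that (3.1) holds for some constants $p_s^{(a)}$. Then, for $\mathbb P$-almost every sequence $(\mathcal D_n)_{n\ge1}$, conditional on $\mathcal D_n$,*
$$\sqrt n\,\mathrm{vec}(\hat M^\ast-\hat M)\xrightarrow{\mathrm d}\mathcal N(0,\bar\Lambda),$$
*where*
$$\bar\Lambda_{sat,s'a't'}:=\frac{\mathbf 1\{(s,a)=(s',a')\}}{p_s^{(a)}}\Bigl(\mathbf 1\{t=t'\}M^{(a)}_{s,t}-M^{(a)}_{s,t}M^{(a)}_{s,t'}\Bigr).\tag{3.2}$$
*The sampling error $\sqrt n\,\mathrm{vec}(\hat M-M)$ has the same limit law under $\mathbb P$.*

*Proof sketch.* Appendix A proves two lemmas, and Appendix B deduces the theorem.

**Step 1 (Observed LLN).** The Azuma–Hoeffding inequality shows that the observed transition frequencies converge almost surely. We fix a trajectory on which they do.

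**Step 2 (Bootstrap LLN).** Put $r_s:=N_s^\ast/N_s$. A second-moment bound gives $N^{\ast(a)}_{s,t}=r_sN^{(a)}_{s,t}+O_{\mathbb P^\ast}(\sqrt n)$. Telescoping $r$ along the bootstrap trajectory and $r^2$ along the observed one gives
$$\sum_{s,a,t}N^{(a)}_{s,t}(r_s-r_t)^2=O_{\mathbb P^\ast}(\sqrt n).$$
The ratios are therefore nearly equal. Their weighted average is exactly one, so each tends to one.

**Step 3 (Gaussian Limit).** Convergence of the transition frequencies determines the limiting characteristic function, for the bootstrap and observed chains alike. ∎

The same proof handles several long episodes.

**Proposition 1 (Finitely Many Long Episodes).** *Fix $K$. Suppose $\mathcal D_n$ pools the first $T$ transitions of $K$ independent CMCs with kernel $M$, so that $n=KT$. Suppose each satisfies (3.1) with its own limit, and let $p$ be the average of these limits. Let the bootstrap simulate $K$ conditionally independent episodes of length $T$ from the pooled estimates. Then both conclusions of Theorem 1 hold as $T\to\infty$.*

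The proof is in Appendix C.

## 4 Conclusion

The bootstrap reproduces the observed visit frequencies because both trajectories enter each state as often as they leave it, apart from their endpoints. This fact replaces the ergodic analysis in the original proof.

The argument has two limitations. First, it uses finiteness of the state and action spaces. Second, it does not address the separate proposition of Su et al. (2026) on many episodes of fixed length, where the endpoint terms can be of order $n$.

## Appendix A: Auxiliary Lemmas for Theorem 1

### A.1 Law of Large Numbers for the Observed Counts

Let $G$ be the undirected graph on $\mathcal S$ that joins $s$ and $t$ whenever $M^{(a)}_{s,t}>0$ for some $a$.

**Lemma 1 (Observed LLN).** *Assumptions 1 and 2 imply (3.1). Under (3.1), the graph $G$ is connected and, almost surely,*
$$N^{(a)}_{s,t}/n\to p_s^{(a)}M^{(a)}_{s,t}\qquad\text{for all }(s,a,t).\tag{A.1}$$

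*Proof.* If $Y_n$ is a sum of $n$ martingale differences bounded in absolute value by a constant $c$, the Azuma–Hoeffding inequality (Azuma, 1967) states that $\mathbb P(|Y_n|\ge\varepsilon n)\le2e^{-n\varepsilon^2/(2c^2)}$. By Borel–Cantelli, $Y_n/n\to0$ almost surely, even if the differences depend on $n$. We use this twice.

First,
$$N_s^{(a)}-\mathbb E[N_s^{(a)}]=\sum_{i=0}^{n-1}\Bigl(\mathbb E[N_s^{(a)}\mid\mathcal F_i]-\mathbb E[N_s^{(a)}\mid\mathcal F_{i-1}]\Bigr).$$
Fix the history before time $i$ and vary $(X_i,A_i)$. The conditional probability of $\{X_j=s,A_j=a\}$ varies by $0$ for $j<i$, by at most $1$ for $j=i$, and by at most $\bar\eta_{i,j}$ for $j>i$. The possible values of $\mathbb E[N_s^{(a)}\mid\mathcal F_i]$ thus lie within $C_\Delta$ of each other, and hence of their mean $\mathbb E[N_s^{(a)}\mid\mathcal F_{i-1}]$. So the differences are bounded by $C_\Delta$, and Assumption 2 gives (3.1).

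Second,
$$N^{(a)}_{s,t}-N_s^{(a)}M^{(a)}_{s,t}=\sum_{i=0}^{n-1}\mathbf 1\{X_i=s,A_i=a\}\bigl(\mathbf 1\{X_{i+1}=t\}-M^{(a)}_{s,t}\bigr)$$
is a sum of martingale differences bounded by $1$. So (3.1) implies (A.1).

Finally, under (3.1) the trajectory almost surely visits every state while moving only along edges of $G$. Hence $G$ is connected. ∎

### A.2 Law of Large Numbers for the Bootstrap Counts

**Lemma 2 (Bootstrap LLN).** *Assume (3.1), and fix an observed trajectory satisfying (A.1). Then $N^{\ast(a)}_{s,t}/n\to p_s^{(a)}M^{(a)}_{s,t}$ in $\mathbb P^\ast$-probability for all $(s,a,t)$.*

*Proof.* Take $n$ so large that every $N_s^{(a)}$ is positive, and put $r_s:=N_s^\ast/N_s$. These ratios are bounded uniformly in $n$, since $N_s^\ast\le n$ and $N_s/n$ has a positive limit.

From state $s$, the bootstrap chooses $(a,t)$ with probability $\hat\pi_b(a\mid s)\hat M^{(a)}_{s,t}=N^{(a)}_{s,t}/N_s$. Therefore
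$$N^{\ast(a)}_{s,t}-r_sN^{(a)}_{s,t}=\sum_{i=0}^{n-1}\mathbf 1\{X_i^\ast=s\}\Bigl(\mathbf 1\{A_i^\ast=a,X_{i+1}^\ast=t\}-\frac{N^{(a)}_{s,t}}{N_s}\Bigr)=O_{\mathbb P^\ast}(\sqrt n).\tag{A.2}$$
Indeed, the summands are bounded by $1$, and each one after the first has mean zero given its predecessors. The sum thus has second moment at most $n$, and Chebyshev's inequality applies.

Telescoping along the two trajectories gives
$$\sum_{s,a,t}N^{\ast(a)}_{s,t}(r_s-r_t)=r_{X_0^\ast}-r_{X_n^\ast},\qquad \sum_{s,a,t}N^{(a)}_{s,t}(r_s^2-r_t^2)=r_{X_0}^2-r_{X_n}^2.\tag{A.3}$$
These identities hold for every realization, so the randomness of $r$ does not matter. Both right-hand sides are $O(1)$. Since $(r_s-r_t)^2=2r_s(r_s-r_t)-(r_s^2-r_t^2)$, equations (A.3) and (A.2) yield
$$\sum_{s,a,t}N^{(a)}_{s,t}(r_s-r_t)^2=2\sum_{s,a,t}\bigl(r_sN^{(a)}_{s,t}-N^{\ast(a)}_{s,t}\bigr)(r_s-r_t)+O(1)=O_{\mathbb P^\ast}(\sqrt n).$$

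Every term on the left is nonnegative, and $N^{(a)}_{s,t}/n$ has a positive limit whenever $M^{(a)}_{s,t}>0$. Hence $r_s-r_t\to0$ in $\mathbb P^\ast$-probability along each edge of $G$, and by connectedness for all $s,t$. As $\sum_tN_t=n=\sum_tN_tr_t$,
$$r_s-1=\sum_t\frac{N_t}{n}(r_s-r_t)\xrightarrow{\mathbb P^\ast}0.$$
Divide (A.2) by $n$ and use (A.1) to conclude. ∎

## Appendix B: Proof of Theorem 1

*Proof.* By Lemma 1, (3.1) holds and almost every trajectory satisfies (A.1). Fix such a trajectory. Then $\hat M$ is a nonrandom sequence of kernels tending to $M$, and Lemma 2 applies.

**Step 1: Centered counts.** Define the vector $W_n$ by
$$W_{n,sat}:=\bigl(N^{\ast(a)}_{s,t}-N_s^{\ast(a)}\hat M^{(a)}_{s,t}\bigr)/\sqrt n.$$
Fix a real vector $u=(u_{sat})$ and put
$$v(s,a,t):=u_{sat}-\sum_{t'}\hat M^{(a)}_{s,t'}u_{sat'},\qquad \xi_j:=v(X_j^\ast,A_j^\ast,X_{j+1}^\ast).$$
Then $u^\top W_n=n^{-1/2}\sum_{j<n}\xi_j$ and $|\xi_j|\le c:=2\|u\|_\infty$. Each $\xi_j$ has mean zero given the bootstrap history through $(X_j^\ast,A_j^\ast)$. By Lemma 2,
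$$\frac1n\sum_{j<n}\xi_j^2=\sum_{s,a,t}\frac{N^{\ast(a)}_{s,t}}{n}\,v(s,a,t)^2\xrightarrow{\mathbb P^\ast}\sigma^2:=\sum_{s,a}p_s^{(a)}\Bigl[\sum_tM^{(a)}_{s,t}u_{sat}^2-\Bigl(\sum_tM^{(a)}_{s,t}u_{sat}\Bigr)^2\Bigr].$$
By (3.2), $\sigma^2=u^\top D\bar\Lambda Du$, where $D$ is diagonal with entry $p_s^{(a)}$ at $(s,a,t)$.

**Step 2: Characteristic function.** With $\mathrm i=\sqrt{-1}$, let
$$L_n:=\prod_{j<n}\bigl(1+\mathrm i\,\xi_j/\sqrt n\bigr).$$
Successive conditioning gives $\mathbb E^\ast L_n=1$, and $|L_n|\le(1+c^2/n)^{n/2}\le e^{c^2/2}$. Since $\log(1+\mathrm ix)=\mathrm ix+x^2/2+O(|x|^3)$ as $x\to0$,
$$L_n=\exp\Bigl(\mathrm i\,u^\top W_n+\frac1{2n}\sum_{j<n}\xi_j^2+O(n^{-1/2})\Bigr).$$
Thus $e^{\mathrm iu^\top W_n}-e^{-\sigma^2/2}L_n$ is uniformly bounded and tends to zero in probability. Taking expectations gives $\mathbb E^\ast e^{\mathrm iu^\top W_n}\to e^{-\sigma^2/2}$. Since $u$ was arbitrary, Lévy's continuity theorem gives $W_n\xrightarrow{\mathrm d}\mathcal N(0,D\bar\Lambda D)$.

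**Step 3: Normalization.** By Lemma 2, $N_s^{\ast(a)}/n\to p_s^{(a)}>0$ in probability. With probability tending to one, all these counts are positive and
$$\sqrt n\bigl(\hat M^{\ast(a)}_{s,t}-\hat M^{(a)}_{s,t}\bigr)=\frac{n}{N_s^{\ast(a)}}\,W_{n,sat}.$$
Slutsky's theorem gives the joint limit $\mathcal N(0,\bar\Lambda)$ on the fixed trajectory. This proves the first assertion.

**Step 4: The observed chain.** Steps 1–3 used only two facts. Given the history, the next state is drawn from a nonrandom kernel that tends to $M$. The transition frequencies tend in probability to $p_s^{(a)}M^{(a)}_{s,t}$. The observed chain has both properties, by its definition and (A.1). Replacing $(\mathbb P^\ast,N^\ast,\hat M^\ast,\hat M)$ by $(\mathbb P,N,\hat M,M)$ proves the second assertion. ∎

## Appendix C: Proof of Proposition 1

*Proof.* Apply Lemma 1 to each episode and average. This shows that $G$ is connected and that the pooled counts satisfy (A.1) almost surely.

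In Lemma 2, the sum in (A.2) splits into $K$ sums, each with second moment at most $T$. Each identity in (A.3) has $K$ pairs of endpoint terms, whose total is still $O(1)$. The rest of that proof is unchanged.

In Appendix B, let the sums and the product run over all $n$ transitions. Then $L_n$ is a product of $K$ independent factors of mean one, for both the bootstrap and the observed episodes. Steps 1–4 therefore apply as written. ∎
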